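# Periodic Solutions of Planar Hamiltonian Systems without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that a $2\pi$-periodic Hamiltonian system in the plane has no blow-up and no $2\pi$-periodic solution. We prove that the time integrals of the minimum and the maximum of the Hamiltonian on the boundary of any large disc then bracket, up to a bounded error, a fixed integer multiple of its area. For planar systems without blow-up, this gives existence and multiplicity theorems based on inequalities for the values of the Hamiltonian. In particular, global existence can replace convexity in the classical theorem on coercive Hamiltonians below the first resonance. An explicit example shows that this is false for two or more degrees of freedom.

**Keywords**—Hamiltonian inclusion, Periodic solution, Convexity, Double resonance, Brouwer line, Poincaré–Birkhoff theorem.

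## 1. INTRODUCTION

This paper is about $2\pi$-periodic solutions of the Hamiltonian inclusion

$$\dot z\in J\partial H(t,z),\qquad z=(q,p)\in\mathbb R^{2n},\quad J(q,p)=(p,-q), \tag{1}$$

where $H$ is $2\pi$-periodic in $t$. The dual action principle gives such a solution if $H$ is convex and coercive in $z$ and $H\le\alpha|z|^2+\text{const}$ with $\alpha<1/2$ [1,2]. Ioffe and Schwartzman [3] discovered that convexity acts here as a compactness assumption, since it implies a weighted Palais–Smale condition. This allowed them to add to a convex $H$ a term whose local Lipschitz constant is $O(1/|z|)$ [3, Theorem 6]. The minimax geometry, however, comes from the growth of $H$ alone. Is anything like convexity needed for the existence of a solution?

We show that the answer depends on the dimension. For $n=1$ it is enough that solutions do not blow up (Theorem 5). For every $n\ge2$, an arbitrarily small bounded perturbation of $|z|^2/4$, with gradient of linear growth, can destroy all $2\pi$-periodic solutions (Theorem 6).

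The planar statement is a special case of our main result, Theorem 1, which needs no growth assumption. If $n=1$ and (1) has neither blow-up nor a $2\pi$-periodic solution, then there are an *integer* $k$ and a constant $C$ such that

$$\int_0^{2\pi}\min_{\partial D}H(t,\cdot)\,dt-C\;\le\;k|D|\;\le\;\int_0^{2\pi}\max_{\partial D}H(t,\cdot)\,dt+C \tag{2}$$

for every smoothly bounded disc $D$, of any shape, that contains a certain bounded set. Here $|D|$ is the area.

For planar systems without blow-up, this determines exactly which radial bounds on $H$, taken up to additive constants, force a periodic solution (Corollary 1). It also leads to existence at double resonance, with conditions of Ahmad–Lazer–Paul type [4] on both sides (Theorem 2). The same method yields a Poincaré–Birkhoff theorem in which inequalities for $H$ replace the twist condition (Theorem 3). If the Cauchy problem has uniqueness, we obtain subharmonics for coercive subquadratic $H$ and infinitely many periodic solutions for superquadratic $H$ (Theorem 4).

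The closest results for planar systems concern double resonance with Landesman–Lazer conditions [5], simple resonance with an Ahmad–Lazer–Paul condition [6], and superquadratic systems [7,8]. They use hypotheses on the vector field which control the rotation of all large solutions. Conditions on the potential have been used for $\ddot q+g(q)=e(t)$, where energy estimates and the time map are available [9,10]. In our setting the set of periodic solutions may be unbounded and large solutions need not rotate, because $H$ may be constant near a sequence of points going to infinity. Inequalities for the values of $H$ are known to produce periodic orbits when $H$ has compact support [11].

The proof combines two tools. The first is Brouwer's theory of maps without fixed points, used for related purposes by Massera [12] and Franks [13]. It bounds the winding of long orbit segments. The second is a mean value inequality, which produces segments with large winding from the values of $H$. Its idea is due to Viterbo [14], Polterovich [15], and Entov and Polterovich [16]. We prove the version we need using Chaperon's broken trajectories [17] and differentiation of a minimax value, in the manner of Struwe [18].

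## 2. PRELIMINARIES

Except in Theorem 6, $n=1$ and $z$ ranges over a domain $\Omega\subset\mathbb R^2$. We write $\partial H$ for Clarke's generalized gradient in $z$. Solutions are locally absolutely continuous, and "summable" means summable on $[0,2\pi]$. The standing hypotheses are as follows.

**(A₁)** $H$ is $2\pi$-periodic and summable in $t$. On each compact subset of $\Omega$, the function $H(t,\cdot)$ is Lipschitz with a constant that is summable in $t$.

**(A₂)** Every solution of (1) defined on a bounded interval stays in a compact subset of $\Omega$.

For $\Omega=\mathbb R^2$, (A₂) holds in particular if $|\partial H(t,z)|\le\kappa(t)(1+|z|)$ with $\kappa$ summable.

We call $H$ *regular* if it satisfies (A₁), is $C^\infty$ in $z$, and each of its $z$-derivatives is bounded on compact sets by a summable function of $t$. Under (A₂) it then generates a flow $\phi^H_t$ of area preserving diffeomorphisms, with $\phi_0^H=\mathrm{id}$. A Hamiltonian constructed for $0\le t<2\pi$ is always extended periodically.

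Two standard formulas will be used. If $g_t$ are symplectic diffeomorphisms and $\partial_tg_t=J\nabla E(t,g_t)$ with $E$ regular, the substitution $z=g_t(\zeta)$ turns (1) into the inclusion with Hamiltonian

$$K(t,\zeta)=(H-E)(t,g_t(\zeta)). \tag{3}$$

Next, let $G_t=G_0+\int_0^t\dot G_s\,ds$ on $\mathbb R^2$, with $G_0$ smooth, $\dot G$ regular and $\nabla G_t$ bounded. Let $g_t^s$ be the time-$s$ map of the autonomous Hamiltonian $G_t$. By variation of constants, $g_t=g_t^1$ satisfies $\partial_tg_t=J\nabla E(t,g_t)$, where

$$E(t,z)=\int_0^1\dot G_t\big(g_t^{-s}(z)\big)\,ds. \tag{4}$$

A *line* is a properly embedded copy of $\mathbb R$. A *Brouwer line* for a homeomorphism $F$ of the plane is a line $\ell$ that is disjoint from $F(\ell)$ and separates $F(\ell)$ from $F^{-1}(\ell)$. The closed side $V$ of $\ell$ containing $F(\ell)$ then satisfies $F(V)\subset\operatorname{int}V$. We quote two theorems.

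**THEOREM A** (Brouwer, see [19]). *An orientation preserving homeomorphism of the plane without fixed points has a Brouwer line.*

**THEOREM B** (Guillou and Sauzet, see [20] and [21, Theorem 4]). *Let $f$ be a homeomorphism of the open annulus isotopic to the identity, and let $F$ be a lift of $f$ to the universal cover without fixed points. Then either some noncontractible Jordan curve is disjoint from its image under $f$, or some line joining the two ends of the annulus lifts to a Brouwer line of $F$.*

The following lemma reduces our problems to the regular case.

**LEMMA 1.** *Assume (A₁), (A₂), and suppose that (1) has no $2\pi$-periodic solution in a given free homotopy class of loops in $\Omega$. Then for any $\varepsilon>0$ there is a regular $K$ with the same properties such that $|K-H|\le\gamma(t)$ and $\int_0^{2\pi}\gamma<\varepsilon$.*

PROOF. Take a locally finite smooth partition of unity $\{\chi_i\}$ on $\Omega$ with compact supports. Set $K=\sum\chi_iH_{\delta_i}$, where $H_\delta$ is the mollification of $H$ in $z$ with radius $\delta$. For small $\delta_i$, the function $K$ is regular and satisfies the required estimate. Moreover,

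$$\nabla K=\sum\chi_i\nabla H_{\delta_i}+\sum(H_{\delta_i}-H)\nabla\chi_i .$$

Fix a compact $X\subset\Omega$, and suppose that $\delta_i\le\delta$ whenever $\operatorname{supp}\chi_i$ meets $X$. Then for $z\in X$ the vector $\nabla K(t,z)$ lies within $\delta\kappa(t)$ of the closed convex hull of $\partial H(t,B_\delta(z))$, with $\kappa$ summable. The convergence theorem for differential inclusions [22, §7] gives the following property.

(∗) As $\delta\to0$, any sequence of solutions for $K$ that lie in $X$ has a subsequence converging uniformly to a solution of (1).

Here and in the rest of the proof, solutions are taken on subintervals of $[0,2\pi]$.

The solutions of (1) that meet a given compact set all lie in one compact set. Otherwise the same convergence theorem and a diagonal argument would produce a solution violating (A₂). So there is an exhaustion of $\Omega$ by compact sets $X_j$, empty for $j\le0$, such that solutions meeting $X_j$ lie in $\operatorname{int}X_{j+1}$. Put

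$$\Sigma_j=X_j\setminus\operatorname{int}X_{j-1},\qquad U_j=\operatorname{int}X_{j+1}\setminus X_{j-2}.$$

A solution of (1) that meets $\Sigma_j$ lies in $U_j$. By (∗), there is $d_j>0$ with the following property. If $\delta_i\le d_j$ whenever $\operatorname{supp}\chi_i$ meets $\overline U_j$, then no solution for $K$ in $\overline U_j$ joins $\Sigma_j$ to $\partial U_j$, and none is a periodic solution in the given class. The family $\{\overline U_j\}$ is locally finite, so each $\delta_i$ is subject to finitely many restrictions. Since the $\Sigma_j$ cover $\Omega$, the lemma follows. ∎

## 3. A MEAN VALUE INEQUALITY

In this section $\Omega$ is doubly connected. An *annulus* $A\subset\Omega$ is the compact region between two disjoint smooth Jordan curves that are noncontractible in $\Omega$. We denote the inner curve by $\partial_0A$ and the outer one by $\partial_1A$.

**DEFINITION 1.** *The lower and upper slopes of $H$ across $A$ are*

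$$\rho_-(A)=\frac1{|A|}\int_0^{2\pi}\Big(\min_{\partial_1A}H-\max_{\partial_0A}H\Big)dt,\qquad \rho_+(A)=\frac1{|A|}\int_0^{2\pi}\Big(\max_{\partial_1A}H-\min_{\partial_0A}H\Big)dt .$$

Let $\sigma$ be the deck transformation of the universal cover $\widetilde\Omega$ that corresponds to one clockwise turn.

**PROPOSITION 1.** *Let $H$ be regular and satisfy (A₂), and let $\tilde\phi$ be the time-$2\pi$ map of its lifted flow. Let $u:\widetilde\Omega\to\mathbb R$ be locally bounded, with $u\circ\sigma=u+1$.*

(a) *If $u\circ\tilde\phi\le u+k$, then $\rho_-(A)\le k$ for every annulus $A$.*

(b) *If $u\circ\tilde\phi\ge u+k$, then $\rho_+(A)\ge k$ for every annulus $A$.*

This is a consequence of the next lemma, which is proved in Section 4. We write $\mathbb T=\mathbb R/\mathbb Z$.

**LEMMA 2.** *Let $H(t,\theta,I)$ be regular and vanish outside a compact subset of $\mathbb T\times\mathbb R$. Let $\tau>0$ and $a<b$. Suppose that every solution of $\dot\theta=H_I$, $\dot I=-H_\theta$ with $I(0)=I(\tau)\in[a,b]$ satisfies $\int_0^\tau\dot\theta\,dt<s$. Then*

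$$\int_0^\tau\Big(\min_\theta H(t,\theta,b)-\max_\theta H(t,\theta,a)\Big)dt\le s(b-a).$$

PROOF OF PROPOSITION 1. Choose a diffeomorphism $(\vartheta,r):\Omega\to\mathbb T\times\mathbb R$ with $A=\{0\le r\le1\}$, where $\vartheta$ increases clockwise and $r$ increases outwards. Then $dq\wedge dp=\mu\,d\vartheta\wedge dr$ with $\mu>0$. Set

$$\bar\mu(r)=\int_0^1\mu(v,r)\,dv,\qquad I=\int_0^r\bar\mu(v)\,dv,\qquad \theta=\frac1{\bar\mu(r)}\int_0^\vartheta\mu(v,r)\,dv .$$

In these coordinates $dq\wedge dp=d\theta\wedge dI$ and $A=\{0\le I\le|A|\}$.

The function $u-\theta$ is $\sigma$-invariant, so $|u-\theta|\le C$ over $A$. In case (a), $\theta$ therefore increases by at most $km+2C$ along any solution on $[0,2\pi m]$ that starts and ends in $A$. Multiply $H$ by a compactly supported cut-off function equal to 1 near the compact set swept out by $A$ during this time. The solutions starting in $A$ do not change, and Lemma 2 gives

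$$m\rho_-(A)\le km+2C+1.$$

Let $m\to\infty$. For (b), apply the same argument after replacing $(\theta,H)$ by $(-\theta,-H)$. ∎

## 4. MINIMAX TECHNIQUES

We now prove Lemma 2.

*Step 1: generating functions.* Let $\kappa(t)$ be a locally summable bound for the first and second partial derivatives of $H(t,\cdot)$. Take a partition $0=t_0<\dots<t_N=\tau$, $N\ge2$, for which the numbers $\varepsilon_j=\int_{t_{j-1}}^{t_j}\kappa$ are small. The flow map $(\theta,I)\mapsto(\theta',I')$ from time $t_{j-1}$ to time $t_j$ is $C^1$-close to the identity. Hence the solutions on this interval are smoothly parametrized by $(\theta',I)\in\mathbb T\times\mathbb R$. Put

$$S_j(\theta',I)=\int_{t_{j-1}}^{t_j}\Big[H(t,\theta(t),I(t))-(I(t)-I)\dot\theta(t)\Big]dt .$$

This function is smooth and has compact support. Differentiating and integrating by parts, we get

$$\partial_IS_j=\theta'-\theta,\qquad\partial_{\theta'}S_j=I-I', \tag{5}$$

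where $\theta'-\theta$ is the increment along the solution. Since $|\theta(t)-\theta'|\le\varepsilon_j$ and $|I(t)-I|\le\varepsilon_j$, we also have

$$\Big|S_j(\theta',I)-\int_{t_{j-1}}^{t_j}H(t,\theta',I)\,dt\Big|\le3\varepsilon_j^2 . \tag{6}$$

For $\lambda\in\mathbb R$ and $(\theta_1,x,y)\in Y=\mathbb T\times\mathbb R^{N-1}\times\mathbb R^{N-1}$, put $\theta_{j+1}=\theta_j+x_j$ and $I_j=\lambda+y_j$ for $1\le j<N$, and $I_0=I_N=\lambda$. Define

$$f_\lambda=P_\lambda-(x\mid y),\qquad P_\lambda=\sum_{j=1}^NS_j(\theta_j,I_{j-1}).$$

There are constants $M,L$ such that $|P_\lambda|\le M$ and the gradient of $P$ in all variables, including $\lambda$, has norm at most $L$. Thus $f_\lambda$ satisfies the Palais–Smale condition and its critical set is compact.

At a critical point,

$$\partial_IS_j(\theta_j,I_{j-1})=x_{j-1}\quad(2\le j\le N),\qquad \partial_{\theta'}S_j(\theta_j,I_{j-1})=I_{j-1}-I_j\quad(1\le j\le N).$$

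By (5), the $N$ solution arcs with parameters $(\theta_j,I_{j-1})$ then fit together into one solution with $I(0)=I(\tau)=\lambda$. Hence, for $\lambda\in[a,b]$,

$$\partial_\lambda f_\lambda=\sum_j\partial_IS_j=\int_0^\tau\dot\theta\,dt<s\quad\text{at all critical points of }f_\lambda. \tag{7}$$

*Step 2: a minimax value.* Let $B$ be the closed unit ball of $\mathbb R^{N-1}$. Let $\mathcal B$ consist of the continuous maps $\beta=(\theta_1,x,y):B\to Y$ such that, for $\xi\in\partial B$, the vector $x(\xi)$ is a positive multiple of $\xi$ and $(x(\xi)\mid y(\xi))\ge2M+2$. The function

$$c(\lambda)=\inf_{\beta\in\mathcal B}\max_Bf_\lambda\circ\beta$$

is Lipschitz. We claim that

$$\min_{y=0}P_\lambda\le c(\lambda)\le\max_{y=0}P_\lambda. \tag{8}$$

Let $\varepsilon>0$. For large $R$ the map $\xi\mapsto(0,R\xi,\varepsilon R\xi)$ belongs to $\mathcal B$. On its image,

$$f_\lambda\le\max_{y=0}P_\lambda+L\varepsilon|x|-\varepsilon|x|^2\le\max_{y=0}P_\lambda+\varepsilon L^2/4 .$$

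On the other hand, every $\beta\in\mathcal B$ satisfies $(y(\xi)+\varepsilon x(\xi)\mid\xi)>0$ on $\partial B$, so $y=-\varepsilon x$ at some point of $B$. At that point,

$$f_\lambda\ge\min_{y=0}P_\lambda-L\varepsilon|x|+\varepsilon|x|^2\ge\min_{y=0}P_\lambda-\varepsilon L^2/4.$$

This proves (8). In particular, $f_\lambda\le-M-2\le c(\lambda)-2$ on $\beta(\partial B)$.

*Step 3: the derivative of $c$.* Fix $\lambda\in[a,b)$ and write $c=c(\lambda)$. By (7), the critical set of $f_\lambda$ has a neighborhood $U$ on which $\partial_{\lambda'}f_{\lambda'}<s$ for all $\lambda'$ near $\lambda$. The classical deformation lemma [18, Section II.3] gives $\eta\in(0,1)$ and a continuous map $\Phi:Y\to Y$ which does not increase $f_\lambda$, is the identity on $\{f_\lambda\le c-1\}$, and satisfies

$$\Phi(\{f_\lambda<c+\eta\})\subset\{f_\lambda<c-\eta\}\cup U .$$

Let $0<\eta'<\eta$, and choose $\beta\in\mathcal B$ with $\max f_\lambda\circ\beta\le c+\eta'$. Then $\Phi\circ\beta\in\mathcal B$. Therefore, for all $\delta>0$ below a bound independent of $\eta'$,

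$$c(\lambda+\delta)\le\max\{c-\eta+L\delta,\;c+\eta'+s\delta\}.$$

Letting $\eta'\to0$, we obtain $c(\lambda+\delta)\le c(\lambda)+s\delta$ for small $\delta$. Consequently $c(b)-c(a)\le s(b-a)$.

By (6) and (8), the integral in Lemma 2 is at most $c(b)-c(a)+6\sum\varepsilon_j^2$. Refining the partition completes the proof. ∎

## 5. EXISTENCE THEOREMS: THE CASE OF THE PLANE

Here $\Omega=\mathbb R^2$, and a *disc* is the compact region bounded by a smooth Jordan curve.

**THEOREM 1.** *Assume (A₁), (A₂). If (1) has no $2\pi$-periodic solution, then there are an integer $k$, a constant $C$ and a bounded set $Z$ such that (2) holds for every disc $D\supset Z$.*

PROOF. By Lemma 1 we may assume that $H$ is regular. Write $\phi_t=\phi_t^H$ and $\phi=\phi_{2\pi}$.

*Step 1: the integer.* By Theorem A, $\phi(V_0)\subset\operatorname{int}V_0$ for a closed side $V_0$ of some line. We first make the line smooth. The sets $X_0=\mathbb R^2\setminus\operatorname{int}V_0$ and $X_1=\phi(V_0)$ are disjoint, closed, connected and unbounded. Take a smooth function equal to $0$ on $X_0$ and to $1$ on $X_1$, and a regular value in $(0,1)$. A transversal path from $X_0$ to $X_1$ crosses some component of the corresponding level set an odd number of times. This component separates $X_0$ from $X_1$. It cannot be a circle, so it is a smooth line. Its closed side $V$ containing $X_1$ lies in $V_0$, and hence $\phi(V)\subset\operatorname{int}V$.

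By the smooth Schoenflies theorem, an orientation preserving diffeomorphism of the plane takes $V$ to a half-plane. Pull back polar coordinates by this map. We obtain coordinates $(\vartheta,r)$ centered at a point $o$, with $\vartheta$ measured in clockwise turns, in which $V=\{0\le\vartheta\le1/2\}$.

If $r(z)$ is large, the path $\phi_t(z)$, $0\le t\le2\pi$, misses $o$, and we follow $\vartheta$ continuously along it. Since $\phi(V)\subset\operatorname{int}V$, there is an integer $k$ such that

$$\vartheta(z)\in[0,\tfrac12]\quad\Longrightarrow\quad\vartheta(\phi(z))\in(k,k+\tfrac12). \tag{9}$$

By connectedness, $k$ is the same for all distant $z\in V$.

*Step 2: making $o$ stationary.* Let $\chi$ be smooth, compactly supported and equal to $1$ near $\{\phi_t(o):0\le t\le2\pi\}$. Set

$$\phi'_t=(\phi_t^{\chi H})^{-1}\circ\phi_t,\qquad 0\le t\le2\pi.$$

By (3), the Hamiltonian $H'$ of this flow vanishes near $o$ and equals $H$ outside a compact set. All the maps $\phi'_t$ are the identity near $o$.

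Choose $r_0$ so that, for $r\ge r_0$, (9) holds and $\phi'_t=\phi_t$ for all $t\in[0,2\pi]$. There are constants $N,r_1$ such that, for $0<r(z)\le r_0$, the increment of $\vartheta$ along $\phi'_t(z)$ is at most $N$ in absolute value and $r(\phi'_{2\pi}(z))\le r_1$.

*Step 3: adding a twist.* Let $h(r)$ be smooth and nondecreasing, equal to $\Lambda r^2$ for $r\le r_1$ and to a constant $h_\infty$ for large $r$. Its Hamiltonian flow $\psi_t$ preserves $r$ and never decreases $\vartheta$ in positive time. For large $\Lambda$, the map $\psi_{2\pi}$ increases $\vartheta$ by more than $N+|k|$ on $\{0<r\le r_1\}$.

The flows $\phi_t^\pm=\psi_{\pm t}\circ\phi'_t$ fix $o$. Their Hamiltonians

$$H^\pm(t,z)=\pm h(r(z))+H'(t,\psi_{\mp t}(z))$$

equal $\pm\Lambda r^2$ near $o$ and $H\pm h_\infty$ outside a compact set. Let $Z$ be a ball containing this set and $o$ in its interior.

Lift both flows to the universal cover of $\mathbb R^2\setminus\{o\}$, and denote the time-$2\pi$ maps by $\tilde\phi^\pm$. The map $\tilde\phi^-$ takes the whole line $\{\vartheta=1/2\}$ into $\{\vartheta<k+1/2\}$. For $r\ge r_0$ this follows from (9), and for $r\le r_0$ from the choice of $\Lambda$.

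The connected set $\{\vartheta\ge k+1/2\}$ therefore lies in the image of one open side of this line. That side is $\{\vartheta>1/2\}$, because $\tilde\phi^-$ commutes with $\sigma$. The same reasoning applies to $\tilde\phi^+$ and the line $\{\vartheta=0\}$. Thus

$$\tilde\phi^-(\{\vartheta\le\tfrac12\})\subset\{\vartheta<k+\tfrac12\},\qquad \tilde\phi^+(\{\vartheta\ge0\})\subset\{\vartheta>k\}.$$

Hence Proposition 1(a) applies to $H^-$ with $u=\lceil\vartheta-\frac12\rceil$, and Proposition 1(b) applies to $H^+$ with $u=\lfloor\vartheta\rfloor$. Take $A=D\setminus\{r<\varepsilon\}$ and let $\varepsilon\to0$. This gives (2) with $C=2\pi h_\infty$. ∎

**COROLLARY 1.** *For continuous functions $h_-\le h_+$ on $[0,\infty)$, the following are equivalent.*

(i) *Inclusion (1) has a $2\pi$-periodic solution whenever $H$ satisfies (A₁), (A₂) and $h_-(|z|)-C\le H\le h_+(|z|)+C$ for some $C$.*

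(ii) *There is no integer $k$ for which $h_-(r)-kr^2/2$ is bounded above and $h_+(r)-kr^2/2$ is bounded below.*

PROOF. Theorem 1, applied to round discs, shows that (ii) implies (i). If (ii) fails for $k$, take

$$H=\tfrac k2|z|^2+\arctan(q\cos kt-p\sin kt).$$

The substitution $z=e^{ktJ}\zeta$ reduces it to $\arctan q$. For this Hamiltonian $\dot p<0$, so (i) fails. ∎

We turn to conditions that need only hold on average. A *resonant form of order* $m\in\mathbb Z$ is a quadratic form $Q(z)=\frac m2|Tz|^2$ with $T\in SL(2,\mathbb R)$. Its nonzero solutions are $2\pi$-periodic and make $m$ clockwise turns.

**DEFINITION 2.** *A function $\Psi(t,z)$ is $Q$-coercive if $\Psi\ge W$, where $W$ satisfies (A₁), is Lipschitz in $z$ on the whole plane with a summable constant, and*

$$\overline W(z):=\frac1{2\pi}\int_0^{2\pi}W(t,\phi_t^Q(z))\,dt\to+\infty\qquad\text{as }|z|\to\infty .$$

This is the Ahmad–Lazer–Paul condition, imposed on a minorant only.

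**THEOREM 2.** *Assume (A₁), (A₂), and let $Q_-,Q_+$ be resonant forms of orders $m$ and $m+1$. If $H-Q_-$ is $Q_-$-coercive and $Q_+-H$ is $Q_+$-coercive, then (1) has a $2\pi$-periodic solution.*

PROOF. Suppose not. By Lemma 1 we may assume that $H$ is regular. Define $V$ and $k$ as in the proof of Theorem 1. We shall show that $m<k<m+1$, which is impossible.

Let $Q=Q_-$, and let $W$ be the minorant of $H-Q$ from Definition 2. Below, $\gamma$ stands for various summable functions. Let $w(t,\cdot)$ be the mollification of $W(t,\phi_t^Q(\cdot))$ with radius 1, and let $\bar w$ be its mean in $t$. Put $G_t=\int_0^t(w-\bar w)\,ds$, and define $g_t$ and $E$ as in (4).

We have $g_0=g_{2\pi}=\mathrm{id}$. Since $\nabla G_t$ is bounded, the maps $g_t^s$ with $|s|\le1$ move points by a bounded distance. It follows from (4) that $|E-(w-\bar w)|\le\gamma(t)$, and hence

$$\big|W(t,\phi_t^Q(g_t\zeta))-E(t,g_t\zeta)-\overline W(\zeta)\big|\le\gamma(t).$$

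By (3), the periodic substitution $z=\phi_t^Q(g_t\zeta)$ therefore produces a regular Hamiltonian $K\ge\overline W-\gamma(t)$.

Its flow $g_t^{-1}\circ\phi_{-t}^Q\circ\phi^H_t$ has the same time-$2\pi$ map $\phi$ as that of $H$. So the proof of Theorem 1 applies to $K$ with the same $V$. For distant $z$, the homotopy

$$(s,t)\mapsto g_s^{-1}\phi_{-s}^Q\phi^H_t(z),\qquad 0\le s,t\le2\pi,$$

misses $o$. It deforms the $K$-trajectory of $z$ into its $H$-trajectory followed by the loop $s\mapsto g_s^{-1}\phi_{-s}^Q(\phi(z))$, which makes $-m$ clockwise turns. Thus the integer in (9) for $K$ is $k-m$. Inequality (2) for $K$ now gives

$$(k-m)\pi R^2\ge2\pi\min_{|\zeta|=R}\overline W-C\to+\infty\qquad\text{as }R\to\infty,$$

so $k>m$.

Repeat the construction with $Q_+$ and $-W$, where $W$ is now the minorant of $Q_+-H$. We get $K\le-\overline W+\gamma(t)$, with the integer $k-m-1$. The second inequality in (2) gives $k<m+1$. ∎

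## 6. EXISTENCE THEOREMS: THE CASE OF AN ANNULUS

In the next theorem the annuli $A,A'$ need not be invariant or disjoint, and the solution need not meet them.

**THEOREM 3.** *Let $\Omega$ be doubly connected and assume (A₁), (A₂). Let $A,A'\subset\Omega$ be annuli, and let $k$ and $m\ge1$ be integers with*

$$\rho_+(A)<\frac km<\rho_-(A').$$

*Then (1) has a $2\pi m$-periodic solution which makes $k$ clockwise turns in $\Omega$ in time $2\pi m$.*

PROOF. Replacing $H$ by $mH(mt,z)$, we may take $m=1$. Suppose that there is no such solution. The inequalities are strict, so by Lemma 1 we may assume that $H$ is regular. The lift $F=\sigma^{-k}\circ\tilde\phi$ of $\phi=\phi^H_{2\pi}$ has no fixed point.

Suppose that a noncontractible Jordan curve is disjoint from its image under $\phi$. Then the same is true of a nearby smooth one. That curve and its image are nested, so they enclose different areas. This is impossible, because a Hamiltonian flow preserves $\oint p\,dq$.

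Theorem B therefore gives a line joining the ends of $\Omega$ that lifts to a Brouwer line of $F$. Straighten it by a homeomorphism of $\Omega$ onto $\mathbb T\times\mathbb R$. This gives a continuous coordinate $\vartheta$ on $\widetilde\Omega$, with $\vartheta\circ\sigma=\vartheta+1$, in which the Brouwer line is $\{\vartheta=0\}$.

The map $F$ takes either $\{\vartheta\le0\}$ or $\{\vartheta\ge0\}$ into itself. In the first case, Proposition 1(a) with $u=\lceil\vartheta\rceil$ gives $\rho_-(A')\le k$. In the second, Proposition 1(b) with $u=\lfloor\vartheta\rfloor$ gives $\rho_+(A)\ge k$. Both contradict the hypothesis. ∎

**THEOREM 4.** *Let $\Omega=\mathbb R^2$. Assume (A₁), (A₂) and uniqueness for the Cauchy problem in both time directions. The limits below are taken as $|z|\to\infty$, uniformly in $t$.*

(a) *If $H\to+\infty$ and $H/|z|^2\to0$, then for every large integer $m$ there is a $2\pi m$-periodic solution that is not $2\pi j$-periodic for any integer $0<j<m$.*

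(b) *If $H/|z|^2\to+\infty$, then there are infinitely many $2\pi$-periodic solutions.*

PROOF. In either case no integer satisfies (2) for all large round discs. So there is a $2\pi$-periodic solution $z_0$.

Let $\chi$ be smooth, compactly supported and equal to 1 on a ball containing $0$ and $z_0(\mathbb R)$. Apply (4) to $G_t(z)=-\chi(z)(Jz_0(t)\mid z)$. The maps $g_t$ are $2\pi$-periodic in $t$, and $g_t(0)=z_0(t)$. The Hamiltonian $K$ in (3) equals $H$ outside a compact set and has the solution $\zeta=0$. By uniqueness, $K$ satisfies (A₂) on $\mathbb R^2\setminus\{0\}$. Consider its slopes across $A_R=\{1\le|\zeta|\le R\}$.

In case (a), $\rho_-(A_R)>0$ for some $R$, while $\rho_+(A_R)\to0$ as $R\to\infty$. For all large $m$, Theorem 3 gives a $2\pi m$-periodic solution that makes exactly one turn. Such a solution has no smaller period in $2\pi\mathbb N$.

In case (b), $\rho_-(A_R)\to+\infty$. Theorem 3 gives a $2\pi$-periodic solution making $k$ turns for every integer $k>\rho_+(A_2)$. ∎

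## 7. REMOVAL OF THE CONVEXITY REQUIREMENT

We can now answer the question posed in the introduction.

**THEOREM 5.** *Let $\Omega=\mathbb R^2$ and assume (A₁), (A₂). Suppose that*

$$-\gamma(t)\le H(t,z)\le\alpha|z|^2+\gamma(t)$$

*with $\alpha<1/2$ and $\gamma$ summable. Suppose also that $H(t,z)\to+\infty$ as $|z|\to\infty$ for all $t$ in a set of positive measure. Then (1) has a $2\pi$-periodic solution.*

PROOF. Apply Theorem 2 with $Q_-=0$ and $Q_+=|z|^2/2$. Let $\Psi$ be either $H$ or $Q_+-H$, and set

$$W(t,z)=\inf_\zeta\big(\Psi(t,\zeta)+|z-\zeta|\big).$$

Then $W(t,\cdot)$ is 1-Lipschitz and $-\gamma\le W\le\Psi$. Moreover, $W(t,z)\to+\infty$ as $|z|\to\infty$ for all $t$ in a set of positive measure. By Fatou's lemma, $\overline W\to+\infty$. ∎

This contains the case $n=1$ of [3, Theorem 6]. Indeed, a convex function of at most quadratic growth has subgradients of at most linear growth, so the hypotheses of that theorem imply (A₁) and (A₂).

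Hypothesis (A₂) cannot be omitted. Let $F(q,p)=\varepsilon\sin\big(p(1+q^2)/\varepsilon\big)$ and

$$H(t,z)=\tfrac14|z|^2+\cos(t/2)\,F(e^{-tJ/2}z).$$

Since $F$ is odd, $H$ is $2\pi$-periodic. For $\zeta=e^{-tJ/2}z$ we have $\dot\zeta=\cos(t/2)J\nabla F(\zeta)$. A solution defined on $[0,2\pi]$ thus satisfies $\zeta(2\pi-t)=\zeta(t)$, and so $z(2\pi)=-z(0)$. A $2\pi$-periodic solution would have to start at the origin. But that solution is $\zeta=(\tan(2\sin(t/2)),0)$, which blows up.

The restriction to the plane cannot be omitted either.

**THEOREM 6.** *For every $n\ge2$ and $\varepsilon>0$ there is a real analytic function $\varphi$ on $\mathbb R\times\mathbb R^{2n}$, $2\pi$-periodic in $t$, such that*

$$|\varphi|\le\varepsilon,\qquad|\nabla_z\varphi|\le\tfrac12|z|+\varepsilon,$$

*and (1) with $H=\frac14|z|^2+\varphi$ has no $2\pi$-periodic solution.*

PROOF. It suffices to treat $n=2$, since $\varphi$ can be taken independent of the other variables. Let $\delta=\varepsilon/2$, $M=q_1p_2-q_2p_1$ and

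$$\varphi_0(q,p)=\delta\sin p_1-\frac{\delta\arctan(M/\delta)}{2(1+|p|^2)} .$$

Since $|\nabla M|=|z|$, this function satisfies both estimates.

The flow of $M$ rotates $q$ and $p$ through the angle $t$. It commutes with $e^{tJ}$, and both flows equal $-\mathrm{id}$ at $t=\pi$. Hence the flow $U_t$ of $E=\frac14|z|^2-\frac12M$ is linear, orthogonal and $2\pi$-periodic, and it preserves $M$.

Put $\varphi(t,z)=\varphi_0(U_t^{-1}z)$. By (3), the substitution $z=U_t\zeta$ gives the autonomous Hamiltonian $\frac12M+\varphi_0$. Writing $\zeta=(q,p)$ again, we find

$$\dot p=\omega\,(-p_2,p_1),\qquad \omega=\frac12-\frac1{2(1+M^2/\delta^2)(1+|p|^2)} .$$

Thus $|p|$ is constant. If $p\ne0$, then $0<\omega<1/2$, and in time $2\pi$ the vector $p$ turns through an angle in $(0,\pi)$. If $p=0$, then $M=\omega=0$ and $\dot q=(\delta,0)$. In neither case is the solution $2\pi$-periodic. ∎

The coefficient $1/2$ in the gradient estimate is the smallest possible. The operator $-J\,d/dt-1/2$ on $2\pi$-periodic functions has a compact inverse of norm 2 in $L^2$. So if $|\nabla_z\varphi|\le c|z|+C$ with $c<1/2$, Schauder's theorem gives a $2\pi$-periodic solution.

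## REFERENCES

1. F.H. Clarke and I. Ekeland, Nonlinear oscillations and boundary value problems for Hamiltonian systems, *Arch. Rational Mech. Anal.* **78**, 315–333, (1982).
2. J. Mawhin and M. Willem, *Critical Point Theory and Hamiltonian Systems*, Springer-Verlag, New York, (1989).
3. A. Ioffe and E. Schwartzman, Critical points of convex perturbations of quadratic functionals, *Appl. Math. Lett.* **12**, 113–118, (1999).
4. S. Ahmad, A.C. Lazer and J.L. Paul, Elementary critical point theory and perturbations of elliptic boundary value problems at resonance, *Indiana Univ. Math. J.* **25**, 933–944, (1976).
5. A. Fonda and M. Garrione, Double resonance with Landesman–Lazer conditions for planar systems of ordinary differential equations, *J. Differential Equations* **250**, 1052–1082, (2011).
6. A. Boscaggin and M. Garrione, Planar Hamiltonian systems at resonance: the Ahmad–Lazer–Paul condition, *NoDEA* **20**, 825–843, (2013).
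7. A. Boscaggin, Periodic solutions to superlinear planar Hamiltonian systems, *Port. Math.* **69**, 127–140, (2012).
8. A. Cagnetta and P. Gidoni, Existence of a periodic solution for superquadratic Hamiltonian systems with possible finite-time blow-up, arXiv:2604.22707, (2026).
9. T. Ding, R. Iannacci and F. Zanolin, Existence and multiplicity results for periodic solutions of semilinear Duffing equations, *J. Differential Equations* **105**, 364–409, (1993).
10. A. Fonda, On the existence of periodic solutions for scalar second order differential equations when only the asymptotic behaviour of the potential is known, *Proc. Amer. Math. Soc.* **119**, 439–445, (1993).
11. P. Biran, L. Polterovich and D. Salamon, Propagation in Hamiltonian dynamics and relative symplectic homology, *Duke Math. J.* **119**, 65–118, (2003).
12. J.L. Massera, The existence of periodic solutions of systems of differential equations, *Duke Math. J.* **17**, 457–475, (1950).
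13. J. Franks, Generalizations of the Poincaré–Birkhoff theorem, *Ann. of Math.* **128**, 139–151, (1988).
14. C. Viterbo, Symplectic homogenization, *J. Éc. polytech. Math.* **10**, 67–140, (2023).
15. L. Polterovich, Symplectic intersections and invariant measures, *Ann. Math. Québec* **38**, 81–93, (2014).
16. M. Entov and L. Polterovich, Lagrangian tetragons and instabilities in Hamiltonian dynamics, *Nonlinearity* **30**, 13–34, (2017).
17. M. Chaperon, Une idée du type "géodésiques brisées" pour les systèmes hamiltoniens, *C. R. Acad. Sci. Paris* **298**, 293–296, (1984).
18. M. Struwe, *Variational Methods*, Springer-Verlag, (1996).
19. J. Franks, A new proof of the Brouwer plane translation theorem, *Ergodic Theory Dynam. Systems* **12**, 217–226, (1992).
20. L. Guillou, Free lines for homeomorphisms of the open annulus, *Trans. Amer. Math. Soc.* **360**, 2191–2204, (2008).
21. J. Wang, A generalization of the line translation theorem, arXiv:1104.5185, (2011).
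22. A.F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht, (1988).
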